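# Invariant Hyperplanes and Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tensor of order $d\ge3$ on $\mathbb C^n$ defines a polynomial map of degree $d-1$, whose fixed directions are its eigenvectors. We show that a tensor with finitely many eigenvectors leaves at most $n+(d-2)\binom n2$ hyperplanes invariant, and for $n\ge4$ we determine all cases of equality. The symmetric ones are the orthogonally decomposable tensors with $n$ nonzero weights, up to a rotation invariant summand, and one further family of cubics. Among arbitrary tensors there is exactly one sporadic case, up to a change of basis and a radial term. It has $n=4$ and $d=8$ and comes from the Witting configuration. The proof extends a theorem of Geelen, Nelson and Walsh on complex-representable matroids from sufficiently large rank to every rank at least four, with this one exception.

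## 1 Introduction

This paper is about the following question: how many hyperplanes can the gradient of a homogeneous polynomial map into themselves, and which polynomials have the most?

Let $T$ be a tensor of order $d\ge3$ on $\mathbb C^n$, not necessarily symmetric. We work with the map $\theta(x)=Tx^{d-1}$, which can be any homogeneous polynomial map $\mathbb C^n\to\mathbb C^n$ of degree $d-1$. An *eigenvector* is a point $[x]\in\mathbb P^{n-1}$ with $\theta(x)\in\mathbb Cx$. A symmetric tensor corresponds to a form $f$ of degree $d$, and after dropping a constant factor we have $\theta=\nabla f$. The form is orthogonally decomposable, or *odeco*, if $f=\sum_i\lambda_i(v_i\cdot x)^d$ with $v_i\cdot v_j=\delta_{ij}$. Throughout, $\mu_r$ is the group of $r$-th roots of unity, and

$$r=d-2,\qquad N_n=n+r\binom n2 .$$

**Definition 1.1.** A linear hyperplane $H\subset\mathbb C^n$ is *invariant* if $\theta(H)\subseteq H$.

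Adding a *radial term* $h(x)x$ to $\theta$, where $h$ is a form of degree $r$, changes neither the eigenvectors nor the invariant hyperplanes.

Robeva [18, Theorem 3.3] found all eigenvectors of an odeco form with $n$ nonzero weights. In coordinates proportional to the $v_i\cdot x$, the gradient is the *Fermat map*

$$\theta_F(x)=(x_1^{d-1},\dots,x_n^{d-1}),$$

and the eigenvectors are the points with coordinates in $\{0\}\cup\mu_r$. There are as many of them as for a general tensor, but their position is very special. They are the intersection points of the $N_n$ invariant hyperplanes

$$x_i=0,\qquad x_i=\zeta x_j\quad(i<j,\ \zeta\in\mu_r).\tag{1.1}$$

We prove that this position is extremal, and that it nearly characterizes odeco tensors.

**Theorem 1.2.** *Let $d\ge3$, and suppose that $\theta$ has finitely many eigenvectors. Then $\theta$ has at most $N_n$ invariant hyperplanes. For $n\ge4$, equality holds if and only if, in some basis and up to a radial term, either*

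1. *$\theta$ is the Fermat map, or*
2. *$(n,d)=(4,8)$ and $\theta$ is the Witting map of Example 3.3.*

**Theorem 1.3.** *Let $n\ge4$ and $d\ge3$, and let $f$ be a complex form of degree $d$ on $\mathbb C^n$. Then $\nabla f$ has finitely many eigenvectors and $N_n$ invariant hyperplanes if and only if one of the following holds.*

1. *We have $f=\sum_{i=1}^n\lambda_i(v_i\cdot x)^d+c\,(x\cdot x)^{d/2}$, where the $v_i$ are orthonormal, all $\lambda_i\neq0$, and $c=0$ if $d$ is odd.*
2. *We have $d=3$, and $f$ is isometric to the restriction of $\sum_{i=0}^n\lambda_iz_i^3$ to the hyperplane $\sum_iz_i/\lambda_i=0$ of $\mathbb C^{n+1}$, where all $\lambda_i\ne0$ and $\sum_i\lambda_i^{-2}\ne0$.*

*If $f$ is real and $d\ge4$, then the $v_i$, the $\lambda_i$ and $c$ are real.*

The hyperplane in case 2 is the orthogonal complement of the only eigenvector of $\sum\lambda_iz_i^3$ that has full support. Equal weights give the cubic of the regular simplex.

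Section 2 restates the results in terms of eigenvectors alone and discusses earlier work. Section 3 solves an extremal problem for point configurations. In Section 4 we deduce the two theorems.

## 2 Motivation

### 2.1 Eigenvectors in Special Position

The tensor power method [2] iterates $\theta$, so it never leaves an invariant hyperplane. These hyperplanes can also be read off from the eigenvectors.

Put $\nu_n=((d-1)^n-1)/(d-2)$. If $\theta$ has finitely many eigenvectors, the $2\times2$ minors of $[\theta(x)\,|\,x]$ define a scheme of length $\nu_n$ [6]. Their ideal has the expected codimension, so it is Cohen–Macaulay [10], and in particular saturated.

**Proposition 2.1.** *Let $n\ge3$, and suppose that $\theta$ has exactly $\nu_n$ distinct eigenvectors. A hyperplane contains at most $\nu_{n-1}$ of them, with equality if and only if it is invariant.*

*Proof.* If $H$ is invariant, the eigenscheme of $\theta|_H$ is a subscheme of a reduced finite scheme. So it consists of $\nu_{n-1}$ distinct points.

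Suppose that $H=\{x_n=0\}$ is not invariant. On $H$ write $\theta=(\theta',\theta_n)$, where $\theta_n\ne0$. For $v\in H$ consider the self-map $\theta_v=\theta'+\theta_nv$ of $H$. Its eigenvectors with $\theta_n(x)=0$ are the eigenvectors of $\theta$ in $H$. The pairs $([x],v)$ with $\theta_n(x)\neq0$ and $\theta_v(x)\in\mathbb Cx$ form a variety of dimension $n-1$. Hence $\theta_v$ has finitely many eigenvectors for general $v$.

If $H$ contained at least $\nu_{n-1}$ eigenvectors of $\theta$, these points would be the whole eigenscheme of $\theta_v$. Then $\theta_n$, of degree $d-1$, would lie in an ideal generated in degree $d$, which is impossible. □

For example, let $n\ge4$ and let $d\ge5$ be odd. By Theorem 1.3, a form with exactly $\nu_n$ distinct eigenvectors is odeco with nonzero weights if and only if $N_n$ hyperplanes each contain $\nu_{n-1}$ of them. The test uses only the linear dependencies among the eigenvectors, and no angles.

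Configurations of eigenvectors are studied in [1]. Bounds on collinear and coplanar eigenvectors appear in [5], and the collinearities for ternary cubics are analyzed in [4].

### 2.2 Vector Fields

The map $\theta$ defines a foliation of $\mathbb P^{n-1}$ by curves. Its invariant hyperplanes divide the extactic determinant, which has degree $N_n$. So the bound in Theorem 1.2 is known whenever that determinant is nonzero [14], [17].

For $n=3$, the cases of equality are the reduced convex foliations of Marín and Pereira [15], which include exceptional examples with $d=5,6,8$. We neither treat nor use the classification for $n=3$. We know of no earlier classification in any dimension $n\ge4$.

### 2.3 Matroids and Arrangements

Geelen, Nelson and Walsh [12] proved that, for fixed $r$ and sufficiently large $n$, a simple complex-representable matroid of rank $n$ with no $U_{2,r+3}$-minor has at most $N_n$ elements. They showed that the extremal matroid is then the Dowling geometry (1.1). Theorem 3.2 gives the bound in every rank and the extremal examples in every rank $n\ge4$.

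The bound follows by a short induction from an inequality of de Borbon and Panov [8]. In Lemma 3.5 we include a proof of that inequality by tight frames. To our knowledge this approach is also theirs [9], and the normalization it uses goes back to Barthe [3] and Forster [11]. Equality produces a Dunkl system in the sense of [7]. The arrangements that attain their inequality are not classified in [8], where it is asked whether they all come from reflection groups. Our main work is the classification, in Lemmas 3.6–3.9 and the induction after them, of those that arise here.

## 3 The Configuration of Invariant Hyperplanes

A *configuration of rank $n$* is a finite set $E$ of points spanning $\mathbb P(W)$, where $W\cong\mathbb C^n$. A *flat* is a linear subspace $F$ spanned by points of $E$. Its rank is its dimension, and $|F|$ is the number of points of $E$ in it. Flats of rank 2 and 3 are *lines* and *planes*, and a *$k$-line* is a line with $k$ points.

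The *contraction* $E/F$ is the image in $\mathbb P(W/F)$ of the points outside $F$. Its points correspond to the flats that contain $F$ and have rank one higher.

**Definition 3.1.** A configuration of rank $n$ is *$r$-bounded* if $|E/F|\le r+2$ for every flat $F$ of rank $n-2$. It is *extremal* if moreover $|E|=N_n$.

Thus $E$ is $r$-bounded when its matroid has no $U_{2,r+3}$-minor. The property passes to contractions. It also passes to subsets, regarded as configurations in their span, because contracting a complementary flat embeds the subset in a contraction of the same rank.

We regard hyperplanes of $\mathbb C^n$ as points of the dual space, and we call (1.1) the *Dowling configuration*. This section is devoted to the following theorem.

**Theorem 3.2.** *Let $r\ge1$. An $r$-bounded configuration of rank $n$ has at most $N_n$ points. For $n\ge4$ the extremal configurations are, up to a change of basis, the Dowling configuration and, when $(n,r)=(4,6)$, the Witting configuration.*

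We first describe the exception.

**Example 3.3.** Let

$$C=\begin{pmatrix}0&1&-1&1\\-1&0&1&1\\1&-1&0&1\\-1&-1&-1&0\end{pmatrix}.$$

The *Witting configuration* consists of the 40 hyperplanes $x_i=0$ and $\sum_jC_{ij}\zeta_jx_j=0$, where $\zeta_j\in\mu_3$. They are the mirrors of the complex reflection group $G_{32}$. Put $t_j=x_j^3$, and define the *Witting map*, of degree 7, by

$$\theta_W(x)_j=x_jg_j,\qquad g_j=9t_j^2+7(Ct)_j^2 .$$

The matrix $C$ is right multiplication by the quaternion $\mathbf i+\mathbf j+\mathbf k$ in the basis $\mathbf i,\mathbf j,\mathbf k,1$. So $\theta_W$ commutes with the left multiplications by $\mathbf i,\mathbf j,\mathbf k$. These are signed permutations, and they move the coordinates transitively. The map also commutes with $\mu_3^4$.

To see that all 40 hyperplanes are invariant, it is therefore enough to check $x_1+x_2+x_3=0$. Cyclically in the indices $1,2,3$ we have

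$$g_1=2(t_1^2-7t_2t_3)+14t_4(t_2-t_3)+7\textstyle\sum_jt_j^2 .$$

The cyclic sums of $x_1(t_1^2-7t_2t_3)$ and of $x_1(t_2-t_3)$ both vanish when $x_1+x_2+x_3=0$. This proves invariance.

Next we check that $\theta_W$ has finitely many eigenvectors. A point is an eigenvector when the $g_j$ agree on its support. For $t_4=0$ we have

$$g_1-g_2=2(t_1-t_2)(t_1+t_2+7t_3),$$

and cyclically. So a support of size two in $\{1,2,3\}$ gives finitely many eigenvectors. The solutions of $g_1=g_2=g_3$ with $t_4=0$ are $(1:1:1)$ and the permutations of $(1:1:-8)$. By symmetry, this deals with all proper supports. None of these four solutions satisfies $g_1=g_4$. Hence the variety $g_1=g_2=g_3=g_4$ in $\mathbb P^3$ misses the plane $t_4=0$, and it is finite.

**Lemma 3.4.** *If $\theta$ has finitely many eigenvectors, then every finite set of invariant hyperplanes is $r$-bounded in its span.*

*Proof.* Otherwise some intersection $X$ of invariant hyperplanes, possibly $\mathbb C^n$ itself, contains $r+3$ invariant hyperplanes of $X$ from one pencil $\langle y_1,y_2\rangle$. The form $y_1\,(y_2\circ\theta)-y_2\,(y_1\circ\theta)$ on $X$ has degree $r+2$ and vanishes on all of them, so it is zero. Thus $y_i\circ\theta=hy_i$ on $X$ for some form $h$.

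Now $\theta|_X-hx$ has at most $\dim X-2$ nonzero components. Their common zeros are eigenvectors and form a projective variety of positive dimension, a contradiction. □

In particular the Dowling and Witting configurations are extremal.

Given a Hermitian product on $W$, we represent points by unit vectors. We write $\Pi_F$ for the orthogonal projection onto $F$, and we put $S_F=\sum_{e\in E\cap F}\Pi_e$. In the rest of this section, orthogonality is Hermitian.

**Lemma 3.5.** *An $r$-bounded configuration of rank $n$ has at most $N_n$ points. If it is extremal and $n\ge3$, then every contraction of rank at least two is extremal, and there is a Hermitian product such that*

$$S_W=\frac{N_n}{n}I,\qquad S_L=\frac{|L|}2\Pi_L\quad\text{for every line }L.\tag{3.1}$$

*Proof.* We use induction on $n$. The bound is immediate for $n\le2$. Let $n\ge3$ and $N=|E|\ge N_n$. The ratio $N_k/k=1+r(k-1)/2$ is strictly increasing. So by induction

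$$|E\cap W'|<kN/n\quad\text{whenever }0<k=\dim W'<n.\tag{3.2}$$

Fix representatives $w_e$ and an auxiliary Hermitian product. We minimize $\Phi(A)=\sum_e\log\langle Aw_e,w_e\rangle$ over positive definite $A$ of determinant 1. Take a minimizing sequence, with eigenvalues $\exp\tau_1\le\dots\le\exp\tau_n$ and convergent orthonormal eigenbases. Let $W_k$ be the span of the first $k$ limit vectors. A point of $W_k\setminus W_{k-1}$ contributes at least $\tau_k-O(1)$. Since $\sum\tau_k=0$, summation by parts gives

$$\Phi(A)\ge\sum_{k<n}\Big(\frac{kN}n-|E\cap W_k|\Big)(\tau_{k+1}-\tau_k)-O(1).$$

By (3.2) the $\tau_k$ stay bounded, so the minimum is attained. For the product defined by a minimizer, the first order condition is $\operatorname{tr}(BS_W)=0$ for all traceless Hermitian $B$. Thus $S_W=(N/n)I$.

For each line we have $\operatorname{tr}S_L^2\ge|L|^2/2$, with equality only if $S_L=\frac{|L|}2\Pi_L$. Also

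$$\sum_L|L|(|L|-1)=N(N-1),\qquad\sum_L|L|=\sum_e|E/e|\le NN_{n-1}.$$

Two points lie on exactly one line, so

$$\frac{N^2}n=\operatorname{tr}S_W^2=N+\sum_L(\operatorname{tr}S_L^2-|L|)\ge N+\frac N2(N-1-N_{n-1}).$$

This gives $N\le n(N_{n-1}-1)/(n-2)=N_n$. Hence equality holds at every step. We obtain (3.1), and every $E/e$ is extremal. Iterating gives the claim about contractions. □

From now on $E$ is extremal of rank $n\ge4$, with a product satisfying (3.1). Call $u(L)=|L|-2$ the *excess* of a line. Then $0\le u(L)\le r$, and we call $L$ *long* if $u(L)=r$. Each point $e$ lies on $N_{n-1}$ lines, so

$$\sum_{L\ni e}u(L)=N_n-1-N_{n-1}=r(n-1).\tag{3.3}$$

By (3.1), the two points of a 2-line are orthogonal. On a 3-line through $e$, the other two points are $(e\pm\sqrt3\,e')/2$ for a unit vector $e'\perp e$. So they are exchanged by the reflection $\sigma_e=I-2\Pi_e$.

A plane is *split* if one of its points is orthogonal to all the others. The others then form a line. A plane that is not split is *connected*, and its points cannot be divided into two nonempty orthogonal sets.

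**Lemma 3.6.** *For each connected plane $P$ there is an integer $s=s(P)\ge1$ such that $|P|=3(s+1)$ and $S_P=(s+1)\Pi_P$. Each point $e\in P$ lies on $s+2$ lines of $P$, of total excess $2s$. In particular*

$$\sum_{e\in L\subset P}(2-u(L))=4,\tag{3.4}$$

*and $s\ge u(L)$ for every line $L\subset P$.*

*Proof.* For any flat $F$ and any point $e\in F$, (3.1) gives

$$S_Fe=\Big(1+\frac12\sum_{e\in L\subset F}u(L)\Big)e.\tag{3.5}$$

Nonorthogonal eigenvectors have the same eigenvalue. So $S_P$ is scalar on $P$, and the scalar is $|P|/3$. Put $s=|P|/3-1$. The lines of $P$ through $e$ have total excess $2s$, so their number is $|P|-1-2s=s+2$. Thus $s$ is an integer, and $s=0$ would make $P$ split. Finally, a point of $P$ outside $L$ lies on at least $|L|$ lines of $P$. □

The next count is the reason why rank four is more rigid than rank three.

**Lemma 3.7.** *A line $L$ of excess $u\ge1$ lies in exactly $1+r(n-3)/u$ connected planes, and they satisfy $\sum s(P)=r(n-2)$. Every other plane through $L$ consists of $L$ and one point of $L^\perp$.*

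*Proof.* A split plane has at most one line of positive excess, and its remaining point is orthogonal to that line. This proves the last claim.

Let $c$ of the $N_{n-2}$ planes through $L$ be connected, and let $\Sigma$ be the sum of their $s(P)$. Applying (3.3) at a point of $L$ gives

$$2\Sigma-uc=r(n-1)-u.$$

Counting the points outside $L$ gives $N_n-u-2=N_{n-2}+3\Sigma-uc$, that is,

$$3\Sigma-uc=r(2n-3)-u.$$

These two equations determine $\Sigma$ and $c$. □

**Lemma 3.8.** *If $r\ge2$ and $E$ has a long line $L$, then $E$ is the Dowling configuration.*

*Proof.* By Lemmas 3.6 and 3.7, $L$ lies in $n-2$ connected planes $P_3,\dots,P_n$, each with $s=r$. Write $P_i=L\oplus\mathbb Cw_i$ with $w_i\perp L$. There are $2r+1$ points in $P_i\setminus L$. Each lies on only $r+2$ lines of $P_i$, so every line of $P_i$ meets $L$ in a point of $E$. Let $X_i$ be the set of points of $P_i\setminus L$ other than $w_i$. The *direction* of $x\in X_i$ is the point $[\Pi_Lx]$.

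*Step 1: rank four.* The split planes through $L$ give a set $D\subset L^\perp$ of $r$ points. Let $x\in X_3$. A line through $x$ that is not in $P_3$ contains at most one point of $D$ and at most one point of $P_4$. These lines have total excess $3r-2r=r$. Hence $x$ is joined to every $z\in D$ by a 3-line. The third point $\sigma_zx$ lies in $X_4$ and has the same direction as $x$. The other points of $P_4\setminus L$ are joined to $x$ by 2-lines, so they are orthogonal to $x$. The same holds with the indices 3 and 4 exchanged.

The $3r+3$ lines through $z\in D$ are therefore the $r+2$ lines to the points of $L$, the line $L^\perp$, and $|X_3|$ three-point lines. So $|X_3|=|X_4|=2r$, and $w_3,w_4\in E$. Since $w_4\perp x$, we get $w_4\perp w_3$.

Let $a_1$ be the direction of $x$, and let $a_2$ be the orthogonal direction in $L$. Then $r$ points of $X_4$ have direction $a_1$. The other $r$ are orthogonal to $x$, so they have direction $a_2$. Applying $\sigma_z$ gives the same for $X_3$. The lines $\langle a_k,w_4\rangle$ meet $L$ in points of $E$, so $a_1,a_2\in E$. Thus $E$ consists of the orthonormal basis $a_1,a_2,w_3,w_4$ and $r$ further points on each coordinate line.

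*Step 2: any rank.* Let $Q=P_i+P_j$ with $i\ne j$. By (3.5) and connectedness, $S_Q$ is scalar on $Q$. The lines of $Q$ through a point of $L$ have total excess at least $3r$, so $|Q|\ge4+6r$. Hence $E\cap Q$ is extremal and satisfies (3.1), and Step 1 applies to it.

It follows that the $w_i$ are orthogonal points of $E$, and that all the $X_i$ have the same two directions. So $E$ contains a basis $b_1,\dots,b_n$ and $r$ further points on each coordinate line. This accounts for all $N_n$ points.

*Step 3: coordinates.* Write the further points as $b_i-\gamma b_j$ with $\gamma\in\Gamma_{ij}\subset\mathbb C^*$. For distinct $i,j,k$, the line through $b_i-\gamma b_j$ and $b_j-\gamma'b_k$ meets $\langle b_i,b_k\rangle$ in $b_i-\gamma\gamma'b_k$. This point lies in $E$, since otherwise $b_i-\gamma b_j$ would lie on $r+3$ lines of one plane. Thus $\Gamma_{ij}\Gamma_{jk}\subseteq\Gamma_{ik}$.

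Rescale the basis so that $1\in\Gamma_{1j}$ for all $j$. Then all the $\Gamma_{ij}$ contain 1, so they coincide. Their common value has $r$ elements and is closed under multiplication, so it is $\mu_r$. □

**Lemma 3.9.** *If $n=4$ and $E$ has no long line, then $r=6$ and $E$ is the Witting configuration. Each point lies on nine 4-lines, and its other lines are 2-lines.*

*Proof.* Let $U$ be the largest excess of a line. Then $1\le U<r$. By Lemma 3.7, a line of excess $u\geq 1$ lies in $1+r/u$ connected planes, with $\sum s(P)=2r$, and in $r+1-r/u$ split planes. In particular $K=r/U$ is an integer, and $K\ge2$.

*Step 1: $U\ge2$.* Suppose that $U=1$. Each point is orthogonal to three points and has $|\langle e,e'\rangle|^2=1/4$ with the other $6r$. The operator $\sum_e\Pi_{e\otimes e}$ has trace $N_4$ on the ten-dimensional space $\operatorname{Sym}^2W$, so the trace of its square is at least $N_4^2/10$. This says that $1+6r/16\ge(4+6r)/10$, which forces $r=2$.

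A 3-line now lies in three connected planes with $\sum s(P)=4$. So some plane $P$ has $s=2$. It contains nine of the sixteen points. A point $x\notin P$ is joined by 3-lines to at least six points of $P$. The third points of these lines are distinct and outside $P$, so there are exactly six. Hence $3\|\Pi_Px\|^2=6/4$. For a unit normal $w$ to $P$ we get $|\langle x,w\rangle|^2=1/2$, and so $\langle S_Ww,w\rangle=7/2$. This contradicts $S_W=4I$.

*Step 2: $r=6$.* Let $L$ have excess $U$. Then $L^\perp$ contains at least $r+1-K\ge3$ points, so it is a line, and $r+1-K\le U+2$. Equivalently $(U-1)(K-1)\le2$. Thus $(U,K)$ is $(2,2)$, $(3,2)$ or $(2,3)$.

In the first case $r=4$. For each of the four points $e\in L$, the plane $\mathbb Ce+L^\perp$ contains three 2-lines through $e$. By (3.4) it is split. But $L^\perp$ has excess 1 or 2, so it lies in at most three split planes. This contradiction leaves $r=6$ and $U\in\{2,3\}$.

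*Step 3: colors.* Now every line $L$ of excess $U$ lies in $U+2$ split planes. So $L^\perp$ also has excess $U$, and each point of either line spans a split plane with the other line.

The connected planes through $L^\perp$ are $L^\perp\oplus\mathbb Cw_i$ for $K+1$ directions $w_i$ in $L$, none of which is in $E$. Each point outside $L\cup L^\perp$ projects to one of the $w_i$, which we call its *color*. Every color occurs.

In a connected plane $P=L\oplus\mathbb Cw$ with $w\perp L$, the points of color $w_i$ are exactly the points of $E$ in $\langle w,w_i\rangle$. Hence:

> $(*)$ The line through two points of $P$ of the same color contains no point of $E\cap L$, and all its points have that color.

For $e\in L$, the reflection $\sigma_e$ commutes with $\Pi_L$. So if $\{e,x,y\}$ is a 3-line, then $\sigma_e$ exchanges the colors of $x$ and $y$, which are distinct.

*Step 4: $U\neq3$.* Suppose that $U=3$. There are three colors and five points on $L$, so some $e\in L$ is orthogonal to no color. In a connected plane $P\supset L$, the lines through $e$ other than $L$ are not 2-lines, and by $(*)$ they have at most four points. By (3.4), exactly five are 3-lines. So $s(P)\ge4$.

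The three connected planes through $L$ have $\sum s(P)=12$. So each has $s=4$, and $e$ is joined to every colored point by a 3-line. The involution $\sigma_e$ then permutes the three colors without a fixed point, which is impossible.

*Step 5: there are no 3-lines.* We now have $U=2$ and four colors. A connected plane $P$ through a 4-line $L$ has $3s-1\ge5$ points outside $L$, so two of them have the same color. By $(*)$ each of these two lies on at least five lines of $P$, so $s\ge3$. The four such planes have $\sum s(P)=12$, so all have $s=3$. By (3.4), the numbers of 2-, 3- and 4-lines of $P$ through a point are

$$(2,0,3),\qquad(1,2,2)\qquad\text{or}\qquad(0,4,1).$$

Let $e$ lie on $b\ge1$ four-point lines of $E$. By (3.3) it lies on $b+3$ two-point lines. Each 4-line $L\ni e$ gives four of these, going to the points of $L^\perp$. Distinct lines share at most one point. So $b+3$ is at least $7$, $9$ or $10$ when $b$ is at least $2$, $3$ or $4$ respectively. Hence $b=1$ or $b\ge7$.

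Suppose that $e$ also lies on a 3-line. That line is in seven connected planes with $\sum s(P)=12$, so at most two of them have $s=3$. Every 4-line through $e$ lies in one of those, and each of those contains at most two 4-lines through $e$. Thus $b\le4$. We conclude that a point on both a 3-line and a 4-line has $b=1$.

Let $e$ be such a point, let $L$ be its 4-line, and let $P\supset L$ be connected. Then $e$ has type $(0,4,1)$ in $P$. So every point of $P\setminus L$ lies on a 3-line, and it has type $(0,4,1)$ too. Hence $P$ has no 2-lines. It is the disjoint union of three 4-lines $L,M,M'$, and each other line of $P$ has one point on each of them.

Two of the eight points of $M\cup M'$ have the same color, so by $(*)$ one of these lines is a color class of $P$. The remaining four points have at most three colors, so the other line is a color class as well. For every $e'\in L$, the reflection $\sigma_{e'}$ exchanges these two colors.

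Fix distinct nonorthogonal points $e',e''\in L$. The operator $\sigma_{e'}\sigma_{e''}$ is not scalar on $L$, so it fixes only two directions of $L$. But it fixes both colors of every $P$, and so all four colors. This is a contradiction.

So no point lies on both a 3-line and a 4-line. The points on 4-lines are then orthogonal to all other points. By (3.2), $E$ is not the union of two nonempty orthogonal sets. Hence there are no 3-lines, and by (3.3) each point lies on nine 4-lines.

*Step 6: angles.* Let $P$ be a connected plane through a 4-line $L$. All its points have type $(2,0,3)$. So $P$ contains nine 4-lines, and each of them meets the other eight in points of $E$.

The two points of $P$ joined to $e\in L$ by 2-lines have the color orthogonal to $e$. Hence the four color classes of $P$ are 2-lines, and $P$ is the union of four orthonormal bases $B_1,\dots,B_4$, within which all lines are 2-lines. A 4-line $M\subset P$ has one point $m_i$ in each $B_i$. From $\Pi_{m_1}+\Pi_{m_2}=2\Pi_M-\Pi_{m_3}-\Pi_{m_4}$ we get

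$$\varphi(M):=|\langle m_1,m_2\rangle|^2=|\langle m_3,m_4\rangle|^2 .$$

By Parseval's identity, $\varphi$ sums to 1 over the three 4-lines of $P$ through any point. So it sums to 3 over all nine. Adding over the four points of $M$ gives $4=3\varphi(M)+3$, and $\varphi(M)=1/3$. The numbering of the bases was arbitrary. Hence $|\langle e,e'\rangle|^2=1/3$ for any two points of a 4-line.

By (3.1), the other points of a 4-line through $e$ are $(e+\sqrt2\,\zeta e')/\sqrt3$ with $\zeta\in\mu_3$, for a unit vector $e'\perp e$. So $E$ is preserved by the reflections $I+(\zeta-1)\Pi_e$ with $\zeta\in\mu_3$.

*Step 7: coordinates.* Extend $B_1=\{b_1,b_2,b_3\}$ to an orthonormal basis by $b_4$. Each of the other 37 points has $|x_i|^2\in\{0,1/3\}$ for $i\le3$. It cannot have exactly one of these three coordinates nonzero. For if that coordinate were $x_1$, then $\langle b_1,b_4\rangle$ would be a 4-line whose orthogonal complement is a 2-line, contrary to Step 3.

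So each such point is $b_4$ or has exactly three nonzero coordinates, of equal modulus. Points of the second kind form orbits of size nine under the diagonal group $\mu_3^4$, which preserves $E$ by Step 6. Hence $b_4\in E$ and there are four orbits. A plane has at most twelve points, so each coordinate plane contains one orbit.

Let $x$ and $y$ lie in different orbits, with common support $\{k,l\}$. The condition $|\langle x,y\rangle|^2\in\{0,1/3\}$ gives

$$(x_k/x_l)^3=-(y_k/y_l)^3.$$

Rescale the basis so that the cubed coordinates of two orbits are proportional to $(1,1,1,0)$ and $(0,1,-1,1)$. Those of the other two are then proportional to $(-1,0,1,1)$ and $(1,-1,0,1)$. Up to sign, these are the rows of $C$. □

We can now finish the classification.

**Proof of Theorem 3.2.** The bound is Lemma 3.5, and both configurations are extremal by Lemma 3.4.

For $r=1$ the classification is classical. A complex-representable matroid with no $U_{2,4}$-minor is binary and hence regular, and its representation is projectively unique [16]. A simple regular matroid of rank $n$ with $\binom{n+1}2$ elements is the matroid of the complete graph $K_{n+1}$ [13]. This is (1.1) with $r=1$.

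Let $r\ge2$. Lemmas 3.8 and 3.9 settle $n=4$. For $n\ge5$ we use induction, and by Lemma 3.8 it suffices to find a long line. Fix $e\in E$. Give each point of $E/e$ a weight, namely the excess of the corresponding line through $e$. Lines of $E/e$ correspond to planes through $e$, so Lemma 3.6 gives two rules.

- On a 2-line of $E/e$, at least one point has weight zero.
- A line of $E/e$ with $m\ge3$ points has total weight $2(m-2)$ or $0$. In the second case the plane is split, and $E$ has an $m$-line.

Suppose that $E/e$ is the Witting configuration. The total weight is 24 by (3.3). Summing over the lines through a point of weight $u>0$ gives $24=u+9(4-u)$, which has no integer solution.

So $E/e$ is a Dowling configuration of rank at least four, with basis $b_1,b_2,\dots$. The points $b_1-\zeta b_2$ and $b_3-\zeta'b_4$ always span a 2-line. After renumbering, all the points $b_1-\zeta b_2$ therefore have weight zero. If the line $\langle b_1,b_2\rangle$ has total weight zero, then $E$ has an $(r+2)$-line. Otherwise the weights of $b_1$ and $b_2$ add up to $2r$, so both equal $r$. In either case $E$ has a long line. □

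## 4 The Extremal Tensors

It remains to recover the map from its hyperplanes and to decide when it is a gradient.

**Lemma 4.1.** *Let $n\ge3$, and suppose that $\theta_0$ has finitely many eigenvectors and $N_n$ invariant hyperplanes. If a map $\theta$ of the same degree leaves all of them invariant, then $\theta=c\,\theta_0+hx$ for a constant $c$ and a form $h$.*

*Proof.* Every intersection of the hyperplanes is invariant under both maps. So $x\wedge\theta_0\wedge\theta$ vanishes on the intersections of dimension two. By Lemmas 3.4 and 3.5, an intersection of dimension $k\ge3$, including $\mathbb C^n$ itself, contains $N_k\ge3r+3$ intersections of dimension $k-1$. The coordinates of $x\wedge\theta_0\wedge\theta$ have degree $2r+3$. By induction on $k$ they vanish identically.

Thus $x\wedge\theta=c\;x\wedge\theta_0$, where $c$ is a regular function on the complement of a finite subset of $\mathbb P^{n-1}$. So $c$ is constant, and $\theta-c\,\theta_0$ is radial. □

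**Proof of Theorem 1.2.** The bound follows from Lemma 3.4 and Theorem 3.2, and the Fermat and Witting maps attain it.

Suppose that $\theta$ attains it and $n\ge4$. Since $N_k<N_n$ for $k<n$, its invariant hyperplanes have rank $n$. So in some basis they are those of $\theta_F$ or $\theta_W$, and Lemma 4.1 applies. We have $c\ne0$, because $\theta$ has finitely many eigenvectors. Multiplying the basis by a scalar makes $c=1$. □

We return to the bilinear product $x\cdot y$, which we also use for linear forms. If $\alpha=0$ is an invariant hyperplane, then $\alpha\circ\theta=c_\alpha\alpha$ for a form $c_\alpha$ of degree $r$.

**Lemma 4.2.** *Let $\theta=\nabla f$, and let $\alpha$ and $\beta$ define invariant hyperplanes. If $c_\alpha\ne c_\beta$ at some point where $\alpha=\beta=0$, then $\alpha\cdot\beta=0$.*

*Proof.* Differentiating at that point gives $\alpha\circ D\theta=c_\alpha\alpha$ and $\beta\circ D\theta=c_\beta\beta$. The matrix $D\theta$ is the Hessian of $f$, so it is symmetric. Its eigenvectors for distinct eigenvalues are orthogonal. □

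We also note that if the gradient of a form of degree $d$ is radial, then all infinitesimal rotations annihilate the form. It is therefore a multiple of $(x\cdot x)^{d/2}$, and it is zero when $d$ is odd.

**Proof of Theorem 1.3.** Suppose that $\nabla f$ has finitely many eigenvectors and $N_n$ invariant hyperplanes. Let $x_1,\dots,x_n$ be the linear coordinates given by Theorem 1.2. They need not be orthogonal. Let $G_{ij}=x_i\cdot x_j$ be their Gram matrix, which is invertible.

*The Witting map does not occur.* Suppose that $\nabla f=\theta_W+hx$, so that $c_{x_j}=g_j+h$. On $x_i=x_j=0$ we have $g_i=7(Ct)_i^2$ and $g_j=7(Ct)_j^2$. These differ, because the rows of $C$ are orthogonal. By Lemma 4.2, $G$ is diagonal.

The commuting derivations $\partial_j=G_{jj}x_j^{-1}\,\partial/\partial x_j$ then satisfy $\partial_jf=g_j+h$. Therefore

$$\partial_1(g_2-g_3)+\partial_2(g_3-g_1)+\partial_3(g_1-g_2)=0.$$

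The $j$-th term is $x_j$ times a polynomial in the cubes $t_1,\dots,t_4$, so each term vanishes separately. But $\partial(g_2-g_3)/\partial t_1=-14(t_3-t_2+2t_4)\ne0$.

*The Fermat map.* So $\nabla f=\theta_F+hx$. Let $i,j,k$ be distinct. On the intersection of $x_k=0$ and $x_i=\zeta x_j$, the two forms $c_\alpha$ are $h$ and $(r+1)x_i^r+h$. Lemma 4.2 gives

$$G_{ki}=\zeta G_{kj}\quad\text{for all }\zeta\in\mu_r.\tag{4.1}$$

If $d\ge4$, this forces $G$ to be diagonal. Whenever $G$ is diagonal, $\theta_F$ is the gradient of the odeco form $f_0=\sum_ix_i^d/(dG_{ii})$. Then $\nabla(f-f_0)$ is radial, and we are in case 1.

*Cubics.* If $d=3$, then (4.1) says that all off-diagonal entries of $G$ agree. Write $G_{ij}=m_0+\delta_{ij}m_i$, and put $x_0=0$. The invariant hyperplanes are $x_i=x_j$ for $0\le i<j\le n$. For distinct $i,j,k$ we have $(x_i-x_k)\cdot(x_j-x_k)=m_k$.

If some $m_k=0$, the forms $x_i-x_k$ with $i\ne k$ are orthogonal coordinates. In these coordinates $\nabla f$ is again the Fermat map plus a radial term, so we are in case 1.

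Otherwise $\det G=(\prod_{i=0}^n m_i)\sum_{i=0}^n m_i^{-1}$, so the sum is nonzero. Give $\mathbb C^{n+1}$ the quadratic form $\sum y_i^2/m_i$, and let $V$ be the orthogonal complement of $(1,\dots,1)$. The forms $y_i-y_0$ on $V$ have Gram matrix $G$. So $x_i=y_i-y_0$ identifies $\mathbb C^n$ isometrically with $V$.

The gradient of $f_0=\sum y_i^3/(3m_i)$ on $V$ has $x$-coordinates

$$y_i^2-y_0^2=x_i^2+2y_0x_i.$$

So $\nabla(f-f_0)$ is radial, and $f=f_0$. Setting $z_i=y_i/\sqrt{m_i}$ and $\lambda_i=\sqrt{m_i}/3$ gives case 2.

*The converse.* The same computations show that, in both cases, $\nabla f$ is the Fermat map plus a radial term in a suitable basis. Theorem 1.2 then applies.

*Real forms.* Let $f$ be real and $d\ge4$. Complex conjugation permutes the invariant hyperplanes and preserves their linear dependencies. For $r\ge2$, the coordinate hyperplanes are the only points of (1.1) that lie on more than one long line. So conjugation permutes the lines $\mathbb Cv_i$.

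Since $v_i\cdot\bar v_i>0$, it fixes each of them. As $v_i\cdot v_i=1$, the vector $v_i$ is real. The forms in the expression for $f$ are linearly independent, so the coefficients are real too. □

For tensors with finitely many eigenvectors, the count of [6] and Theorem 1.2 show that odeco tensors with nonzero weights have the most invariant subspaces of dimension $1$ and of dimension $n-1$. We leave the other dimensions open.

**Question 4.3.** Among maps with exactly $\nu_n$ distinct eigenvectors, does the Fermat map have the most invariant subspaces of every dimension?
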